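# Noise Resistance at All Link-Failure Rates Forces a Power-Law Tail and Loops in Sparse Consensus Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scale-free loopy structure has been proposed as the reason why real networks resist noise in consensus dynamics, although regular expanders resist noise as well. We show that this structure becomes necessary once links may fail. We study sparse networks whose degree distribution and average degree converge. Links survive independently with probability $p$, and the coherence of the surviving components is averaged with weights equal to their squared sizes. Let $H^*$ be the worst value over $p$, where the network size tends to infinity before $p$ tends to zero. We prove that a degree distribution is realized by connected networks with $H^*<\infty$ if and only if its mean exceeds two and its tail is bounded below by a power law. We then find the exact price of a degree exponent $\gamma>2$: among network models with a giant component, random models included, the infimum of $H^*$ is $(\gamma-1)/2$. Finally, Chung–Lu networks with exponent $\gamma>2$ have $H^*<\infty$ exactly when $\gamma<3$.

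## I. Introduction

When the agents of a consensus network are driven by white noise, their states fluctuate around the current average. The mean steady-state variance of these fluctuations is the first-order network coherence [2], [3]. It equals one quarter of the average effective resistance of the network, and a small value means good resistance to noise.

Yi, Zhang and Patterson [1] observed that the coherence of many real scale-free networks is a small constant. They found the same behavior numerically in two random models and proved it for two deterministic ones. They argued heuristically that a power-law degree distribution and an abundance of loops are jointly responsible. For intact networks, however, no power law is needed: three-dimensional tori and regular expanders also have bounded coherence. This leaves two questions. Is there a form of noise resistance that only heavy-tailed networks can have? If so, how does the best possible coherence depend on the degree exponent?

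In this paper we answer both questions by asking the coherence to stay bounded under random link failures of every rate. The resulting worst-case coherence $H^*$ is defined in Section II. All asymptotic results concern simple graphs whose degree distribution and average degree converge.

First, we show that a network with a giant component and $H^*<\infty$ must have a degree tail at least as heavy as a power law with exponent $1+2H^*$. If it is connected, it must also have a linear number of independent loops (Theorems III.2 and III.3). No assumption is made on how the network was generated.

Second, we show that the exponent in this bound is exact. For every $\gamma>2$, the infimum of $H^*$ over models with a giant component and exponent $\gamma$ is $(\gamma-1)/2$ (Theorem IV.4). We also prove that Chung–Lu networks with $\gamma>2$ have $H^*<\infty$ precisely when $\gamma<3$ (Theorem IV.2).

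Finally, we show that the two necessary conditions are the only obstructions. Every degree distribution that satisfies them is realized by deterministic connected networks with $H^*<\infty$ (Theorem V.1). At the level of degree distributions, heavy tails and loops therefore characterize this form of noise resistance.

## II. Preliminaries

### A. Graphs and Network Models

A graph has $N$ vertices and $M$ edges, and $d_v$ is the degree of vertex $v$. A *model* is a sequence of finite simple graphs $G_n$, deterministic or random, whose orders are deterministic and tend to infinity. It is *connected* if every $G_n$ is.

Let $P$ be a distribution on the nonnegative integers with finite mean $\rho$. A model has *degree law* $P$ if, in probability, the fraction of vertices of degree $k$ tends to $P(k)$ for each $k$ and the average degree tends to $\rho$. In that case
$$
\frac1N\sum_{v:\,d_v>k}d_v\ \longrightarrow\ \tau(k):=\sum_{d>k}dP(d). \tag{1}
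$$
We say that $P$ has *exponent* $\gamma>2$ if $\sum_{d>k}P(d)$ lies between two positive multiples of $k^{1-\gamma}$. Then $\tau(k)$ is of order $k^{2-\gamma}$.

### B. Electrical Networks

Every edge is a unit resistor, and $\Omega_{uv}$ is the effective resistance between $u$ and $v$. We use three standard facts [4].

- $\Omega$ is a metric bounded by the graph distance.
- $\Omega_{uv}$ is the least energy of a unit flow from $u$ to $v$.
- If $\Pi_1,\Pi_2,\dots$ are disjoint edge sets, each separating $u$ from $v$, then $\Omega_{uv}\ge\sum_j1/|\Pi_j|$ (the Nash-Williams inequality).

We also need a special case of a decomposition theorem of Alev, Anari, Lau and Oveis Gharan.

**Lemma II.1** ([5, Theorem 3]). *There is an absolute constant $C$ with the following property. The vertices of any graph with $M\ge1$ can be partitioned so that fewer than $M/10$ edges join different parts, and within each induced part all effective resistances are at most $CN/M$.*

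### C. Noisy Consensus under Link Failures

For a connected graph $G$ with Laplacian $\mathbf L$, the dynamics $\mathrm dx=-\mathbf Lx\,\mathrm dt+\mathrm dW$ have coherence [1], [2]
$$
H(G)=\frac{\operatorname{tr}\mathbf L^\dagger}{2N}=\frac1{4N^2}\sum_{u,v}\Omega_{uv}.
$$
Before the dynamics start, let each edge be *open* with probability $p$, independently, and delete the other edges. Consensus then runs separately in each open component $C$. Write $u\leftrightarrow v$ if $u$ and $v$ lie in the same component, and measure resistances in the open graph. Put
$$
\chi(p)=\mathbb E\sum_C|C|^2=\sum_{u,v}\mathbb P(u\leftrightarrow v),
$$
$$
H_p(G)=\frac{\mathbb E\sum_C|C|^2H(C)}{\chi(p)}
=\frac{\sum_{u,v}\mathbb E[\Omega_{uv};\,u\leftrightarrow v]}{4\chi(p)}. \tag{2}
$$
For a random graph, the expectations also average over the graph. If $G$ is deterministic and connected, then $H_1(G)=H(G)$. The weights $|C|^2$ make $H_p$ an average over the pairs of agents that can still communicate. A model *has a giant* if $\liminf\chi(1)/N^2>0$.

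**Definition II.1.** The *worst-case coherence* of a model is
$$
H^*=\sup_{p_0>0}\ \limsup_{n\to\infty}\ \max_{p_0\le p\le1}H_p(G_n).
$$
The model is *resistant* if $H^*<\infty$.

### D. Related Work

For intact networks, [1] proves the asymptotic bound $H\ge1/(2\rho)$. Further bounds in terms of the average degree appear in [6], [7]. Conductance in random scale-free networks is studied in [8], and the average resistance of hyperbolic random graphs in [9].

It is well known that particular scale-free models keep a giant component under random failures [10]–[12]. Searches for the most robust degree distribution, such as [13], optimize percolation thresholds within a random ensemble. We know of no earlier result that derives a power-law tail for arbitrary graphs from a bound on coherence.

Several of our tools have precedents. Lemma III.1 applies Russo's formula [14] in the manner of Coniglio's analysis of singly connected bonds [15]. Comparing resistance in a random graph with resistance in a branching process goes back to Grimmett and Kesten [16]. The random sinks in Lemma IV.1 and the gluing at a root in Section V follow ideas of Johnson and Walters [7].

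## III. Lower Bounds for Coherence under Link Failures

We first show that small coherence prevents connectivity from collapsing quickly.

**Lemma III.1.** *For any graph, if $H_q\le h$ for all $q\in[p,1]$, then $\chi(p)\ge p^{4h}\chi(1)$.*

*Proof.* By Russo's formula, $q\frac{\mathrm d}{\mathrm dq}\mathbb P(u\leftrightarrow v)$ is the expected number of open edges whose individual removal separates $u$ from $v$. By the Nash-Williams inequality, this number of edges is at most $\Omega_{uv}$. Summing over $u,v$ gives $q\chi'(q)\le4H_q\chi(q)$. Now integrate from $p$ to $1$. ∎

**Theorem III.2.** *A resistant model with a giant and degree law $P$ satisfies, for some $c>0$ and all $k\ge1$,*
$$
\tau(k)\ge c\,k^{1-2H^*}. \tag{3}
$$
*In particular, if a model with a giant has a degree law of exponent $\gamma>2$, then $H^*\ge(\gamma-1)/2$.*

*Proof.* Fix $k$ and put $p=1/(2k)$. Call a vertex *large* if its degree exceeds $k$, and give a path of length $\ell$ the weight $p^\ell$.

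The paths that avoid large vertices have total weight at most $N\sum_\ell(pk)^\ell=2N$. The paths that start at a given large vertex $v$ and contain no other large vertex have total weight at most
$$
1+\frac{pd_v}{1-pk}\le\frac{2d_v}k.
$$
If an open path meets a large vertex, then its part up to the first large vertex and its part after the last one are edge-disjoint open paths of this second kind. A union bound gives
$$
\chi\Big(\frac1{2k}\Big)\le2N+\mathbb E\min\Big\{N,\ \frac2k\sum_{d_v>k}d_v\Big\}^2. \tag{4}
$$
Divide by $N^2$ and use (1) and Lemma III.1. With $g=\liminf\chi(1)/N^2$, we obtain
$$
g\,(2k)^{-4H^*}\le\big(2\tau(k)/k\big)^2,
$$
which is (3). The last assertion follows because $\tau(k)=O(k^{2-\gamma})$. ∎

The same argument gives a bound at finite size. Taking $k=\Delta$ in (4), every connected graph with maximum degree $\Delta$ satisfies
$$
\max_{1/(2\Delta)\le p\le1}H_p\ \ge\ \frac{\ln(N/2)}{4\ln(2\Delta)}. \tag{5}
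$$

We next show that loops are needed. A connected graph has $M-N+1$ independent loops, so a connected model has linearly many exactly when $\rho>2$.

**Theorem III.3.** *If a connected model has a degree law with mean $\rho=2$, then $H_1(G_n)\to\infty$.*

*Proof.* By passing to almost surely convergent subsequences and using Fatou's lemma, we may assume that the model is deterministic. Then $s=M-N+1=o(N)$.

Let $B$ be the set of vertices of degree at least three in the 2-core. If the 2-core is a cycle, let $B$ be one of its vertices instead. Then $|B|\le2s$, and each component of $G_n-B$ is a tree joined to $B$ by at most two edges.

By (1) and $\tau(k)\to0$, any set of $o(N)$ vertices has $o(N)$ neighbors. Hence, for fixed $t$, all but $o(N^2)$ pairs $(u,v)$ have $u$ at distance more than $t$ from $B\cup\{v\}$. For such a pair, every path from $u$ to $v$ begins along one of at most three paths in the tree containing $u$: the path to $v$, or the path to one of the two exits.

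For each $j\le t$, the $j$th edges of these paths separate $u$ from $v$, and these $t$ cutsets are disjoint. Thus $\Omega_{uv}\ge t/3$, and $\liminf H(G_n)\ge t/12$ for every $t$. ∎

## IV. Coherence in Random Scale-free Networks

We use inhomogeneous random graphs [17] with pendant leaves. The data are a countable set $S$ of types, masses $\mu_x>0$, a symmetric kernel $\kappa\ge0$, and integers $w_x\ge0$. We assume
$$
\sum_x\mu_x(1+w_x)<\infty,\qquad\sum_{x,y}\kappa(x,y)\mu_x\mu_y<\infty.
$$
The graph $G_n$ has $\lfloor n\mu_x\rfloor$ *main* vertices of type $x$. Main vertices of types $x,y$ are joined independently with probability $\min\{1,\kappa(x,y)/n\}$. Each main vertex of type $x$ then receives $w_x$ new leaves.

This model has a degree law. A main vertex of type $x$ has limiting degree $w_x$ plus a Poisson variable of mean $\sum_y\kappa(x,y)\mu_y$, and the leaves have degree one.

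Given $p$, let $\mathcal T_x$ be the branching tree with a root of type $x$, in which an individual of type $y$ has a Poisson number of children of type $y'$ with mean $m(y,y')=p\kappa(y,y')\mu_{y'}$. Let $R(\mathcal T_x)$ be the resistance from its root to infinity, and put
$$
\theta_x=\mathbb P(\mathcal T_x\text{ is infinite}),\qquad
r_x=\mathbb E[R(\mathcal T_x);\ \mathcal T_x\text{ is infinite}].
$$
The *reduced tree* consists of the individuals with infinitely many descendants. It has the same resistance to infinity.

### A. Reduction to a Branching Process

**Lemma IV.1.** *Suppose that $\inf\kappa>0$, and that for every $D$ there is a finite set $S_D\subset S$ with $\kappa\ge D/\mu(S_D)$ on $S_D\times S_D$. Then the model has a giant, and $H^*\le\sup_{0<p\le1}X(p)/(2Y(p))$, where*
$$
Y(p)=\sum_x\mu_x(1+pw_x)\theta_x,\qquad
X(p)=\sum_x\mu_x\big[(1+pw_x)r_x+pw_x\theta_x\big].
$$

*Proof.* The hypotheses give $\theta_x>0$ for every $p>0$. Fix survival probabilities $p_n\to p>0$. We show that $\chi(p_n)/n^2\to Y(p)^2$ and $\limsup H_{p_n}\le X(p)/(2Y(p))$. The lemma then follows by passing to convergent subsequences of maximizers in Definition II.1. We may assume $X(p)<\infty$ when proving the second claim.

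*Step 1: a set of small resistance diameter.* Consider the Erdős–Rényi graph with $n'$ vertices and edge probability $D'/n'$, with $D'$ large. By Chernoff bounds, the following hold with probability $1-e^{-cn'}$:

- the number of edges lies between $D'n'/4$ and $D'n'$;
- every set of size between $n'/3$ and $2n'/3$ has at least $D'n'/10$ edges to its complement.

Some part in Lemma II.1 then has at least $n'/3$ vertices, since otherwise a union of parts would violate the second property. Its resistance diameter is at most $4C/D'$.

Apply this to the vertices with types in $S_D$, for large $D$. For each $\varepsilon>0$ there is $c>0$ such that, with probability $1-e^{-cn}$, the open graph contains a set $\Gamma$ of at least $cn$ main vertices with induced resistance diameter at most $\varepsilon$. This remains true if the edge probabilities are halved or $o(n)$ prescribed vertices are removed. Since $\inf\kappa>0$, a main vertex whose edges to $\Gamma$ have not been examined has an open edge to $\Gamma$ with probability bounded below.

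*Step 2: uniform integrability.* Write the open graph on the main vertices as the union of two independent graphs $\omega_1,\omega_2$, each with at least half of the edge probabilities. Take $\Gamma$ from $\omega_1$ with $\varepsilon=1$. Condition on $\omega_1$ and on the edges of $\omega_2$ that avoid $\Gamma$.

Suppose $2t+1<\Omega_{uv}<\infty$. Then $u$ and $v$ are at graph distance more than $2t+1$, and one of them, say $u$, is at distance more than $t$ from $\Gamma$. So there is an open path with $t$ vertices starting at $u$ outside $\Gamma$, and no such path has a neighbor in $\Gamma$. One such path can be selected from the conditioned information. The probability that none of its vertices has an $\omega_2$-edge to $\Gamma$ is at most $e^{-ct}$. Hence
$$
\mathbb P(2t+1<\Omega_{uv}<\infty)\le2e^{-ct}+e^{-cn}.
$$
Finite resistances are $O(n)$. Therefore $\mathbb E[\Omega_{uv}^2;u\leftrightarrow v]$ is bounded, uniformly in $n$ and in the main vertices $u,v$.

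*Step 3: two fixed types.* Let $u\ne v$ have types $x,y$. For fixed $t$, the first $t$ generations of the explorations from $u$ and $v$ can be coupled, with probability $1-o(1)$, to those of independent trees $\mathcal T_x,\mathcal T_y$, so that the two explorations are disjoint. Generate the later generations of the trees independently of the graph. If either tree dies before generation $t$, then $u\not\leftrightarrow v$. Letting $t\to\infty$ gives
$$
\limsup\mathbb P(u\leftrightarrow v)\le\theta_x\theta_y. \tag{6}
$$

Find $\Gamma$, with diameter at most $\varepsilon$, among the unexplored vertices. By thinning, we can mark the vertices of generation $t$ independently with a fixed probability $c_1>0$, so that each marked vertex has an open edge to $\Gamma$. Here $c_1$ does not depend on $t$.

If both trees are infinite, each has a marked vertex with probability tending to one as $t\to\infty$, because its generation sizes tend to infinity. Hence $\mathbb P(u\leftrightarrow v)\to\theta_x\theta_y$.

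Now suppose $r_x,r_y<\infty$. On an infinite tree take the unit current flow to infinity, and let $a_z$ be the flow entering $z$. Let $e_t$ be the expectation of $\sum_za_z^2$ over generation $t$, added over the two trees. Then $\sum_te_t=r_x+r_y$, so $te_t\to0$ along a subsequence.

Define a new flow by sending $a_z/c_1$ from the root to each marked $z$, and from there to $\Gamma$. Given the tree, its strength has mean one and variance at most $\sum_za_z^2/c_1$. Its difference from the current flow restricted to the first $t$ generations has expected energy at most $(t+1)\sum_za_z^2/c_1$. Both errors tend to zero in probability along the subsequence.

Normalize the two new flows and join them inside $\Gamma$. By convexity the joining flow has energy at most $\varepsilon$, and the three flows use disjoint edges. Thus, when both trees are infinite,
$$
\Omega_{uv}\le R(\mathcal T_x)+R(\mathcal T_y)+2\varepsilon,
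$$
except on an event whose probability vanishes as $n\to\infty$ and then $t\to\infty$ along the subsequence. By Step 2,
$$
\limsup\mathbb E[\Omega_{uv};u\leftrightarrow v]\le r_x\theta_y+\theta_xr_y.
$$

*Step 4: summation.* A leaf is joined to its main vertex with probability $p_n$, and it adds one to the resistance. Pairs belonging to the same main vertex contribute $O\big(\sum_x\lfloor n\mu_x\rfloor(1+w_x)^2\big)$ to the sums in (2). This is $o(n^2)$ by dominated convergence, since $(1+w_x)/n\le\mu_x(1+w_x)$ whenever type $x$ is present.

For the other pairs, Steps 2 and 3 and dominated convergence show that $\chi/n^2\to Y^2$ and that the numerator of (2) is at most $(2XY+o(1))n^2$. ∎

### B. Coherence for Chung–Lu Networks

The Chung–Lu model [18] with exponent $\gamma>2$ is given by
$$
S=\{1,2,\dots\},\qquad\mu_x=x^{-\gamma},\qquad w_x=0,\qquad\kappa(x,y)=xy/\zeta,
$$
where $\zeta=\sum_xx^{1-\gamma}$. A vertex of type $x$ has limiting mean degree $x$. The model has a giant because $\sum_xx^2\mu_x>\zeta$ [17], [18].

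**Theorem IV.2.** *For $\gamma>2$, the Chung–Lu model is resistant if and only if $\gamma<3$.*

*Proof.* In the branching tree, children have independent types with law $\pi_x=x^{1-\gamma}/\zeta$. Put
$$
q=\sum_x\pi_x\theta_x,\qquad z=pq,\qquad\varphi(z)=\sum_x\pi_x(1-e^{-zx}).
$$
Then $\theta_x=1-e^{-zx}$ and $q=\varphi(z)$.

Let $\gamma<3$. Lemma IV.1 applies, with sets of the form $\{s,\dots,2s\}$. Below the root, the reduced tree is a Galton–Watson tree whose offspring number $Z\ge1$ satisfies
$$
\mathbb P(Z\ge2)\ \ge\ \frac{(1-2/e)\sum_{x\ge1/z}\pi_x}{\varphi(z)}\ \ge\ c_\gamma>0.
$$
The last inequality holds because numerator and denominator are both of order $z^{\gamma-2}$ for $0<z\le1$. Split a unit flow equally at every individual. Its expected energy is at most $\sum_{j\ge0}(\mathbb E[1/Z])^j\le2/c_\gamma$. Thus $r_x\le2\theta_x/c_\gamma$ and $H^*\le1/c_\gamma$.

Let $\gamma\ge3$. Then $\varphi(z)\le Cz\ln(e/z)$, so $z=p\varphi(z)$ forces $z\le e^{1-1/(Cp)}$. The bound (6) did not use the hypotheses of Lemma IV.1, and $\theta_x\le zx$. Hence $\limsup\chi(p)/N^2=O(z^2)$, which decays faster than any power of $p$. By Lemma III.1, $H^*=\infty$. ∎

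### C. Networks with Nearly Optimal Coherence

To match Theorem III.2, we need a resistance bound that is uniform in $p$. Write
$$
m_x=\sum_ym(x,y),\qquad\Lambda_x=\sum_ym(x,y)\theta_y.
$$
The root of the reduced tree has a Poisson number $Z$ of children, with mean $\Lambda_x$. Splitting the flow equally among them gives
$$
r_x\le g_x\sum_ym(x,y)(\theta_y+r_y),\qquad g_x=\frac{\mathbb E[1/Z;Z\ge1]}{\Lambda_x}\le1. \tag{7}
$$

**Lemma IV.3.** *Let $U\subset S$ and $c>0$. Suppose that every $x\in U$ satisfies $\sum_{y\notin U}m(x,y)r_y\le m_x$, and either $m_x\le1/2$ or $\Lambda_x\ge cm_x$. Then on $U$, $r_x$ is bounded by a constant that depends only on $c$.*

*Proof.* Define $r_x^{(t)}$ like $r_x$, using the resistance to generation $t$ of the reduced tree. Then $r^{(0)}=0$ and $r^{(t)}\uparrow r$. Moreover, (7) holds with $r^{(t+1)}$ on the left and $r^{(t)}$ on the right.

Let $c'=\frac12\mathbb P(\mathrm{Poisson}(c/2)\ge2)$ and $B=4/(cc')$. Suppose that $r^{(t)}\le B\theta+2$ on $U$. Then for $x\in U$,
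$$
r_x^{(t+1)}\le Bg_x\Lambda_x+4g_xm_x.
$$
If $m_x\le1/2$, this is at most $B\theta_x+2$, since $g_x\Lambda_x\le\theta_x$. Otherwise $\Lambda_x\ge c/2$, so $g_x\Lambda_x\le\theta_x-c'$, and also $g_xm_x\le1/c$. The right side is then at most $B\theta_x$. By induction, $r\le B+2$ on $U$. ∎

**Theorem IV.4.** *For every $\gamma>2$, the infimum of $H^*$ over all models that have a giant and a degree law of exponent $\gamma$ equals $(\gamma-1)/2$.*

*Proof.* The lower bound is Theorem III.2. To approach it, we need almost all of the resistance to come from edges whose removal disconnects a vertex. We therefore attach most vertices as leaves to *carriers*, which reach a dense core by routes of many different lengths. While a carrier has few open routes, the shortest one nearly determines its resistance. A slight increase in $p$ then opens so many long routes that this resistance almost disappears.

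*Step 1: the model.* Put $\beta=\gamma-2$ and fix $0<a<1/10$. Choose $A$ so that a Poisson branching process of mean $A/2$ survives with probability at least $1-a$. We then choose, in this order, large integers $\ell_0$, $L$, $h$, a small $\eta\in(0,1]$, and a large $W$. Put $\delta=a/L$ and $s_i=2^{i/h}$.

The types are pairs $(i,t)$ with $i\ge0$ and $0\le t\le L$, and
$$
\mu_{i,t}=\eta^ts_i^{1-\gamma}.
$$
Types with $t=0$ are *core* types, and those with $t=L$ are *carriers*. Carriers have $w_{i,L}=\lceil Ws_i\rceil$ leaves, and other types have none. Prescribe the following *forward rates*.

| From $x$ | To $y$ | Rate $F(x,y)$ |
|---|---|---|
| $(i,0)$ | $(i,0)$ and $(i+h,0)$ | $As_i$ each |
| $(i,t)$, $1\le t<L$ | $(i,t-1)$ | $\delta s_i$ |
| $(i,L)$ | $(i,\ell-1)$, $\ell_0\le\ell\le L$ | $(a/\ell)\delta^{1-\ell}s_i$ |

For these pairs set $\kappa(x,y)=\kappa(y,x)=\eta+F(x,y)/\mu_y$. For all other pairs set $\kappa=\eta$.

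Below, $K$ denotes positive constants that may depend on $\gamma,a,A,\ell_0,L,h$, but not on $\eta,W,p,i$. Put $z_i=ps_i$.

An individual of type $x=(i,t)$ has *forward* children with means $pF(x,y)$. If it is a core individual and $i\ge h$, it also has children of type $(i-h,0)$ with mean $2^\beta Az_i$. All remaining children, called *side* children, have total mean at most $K\eta z_i$.

The mean degree of type $(i,t)$ is thus of order $s_i$, so the degree law has exponent $\gamma$. Lemma IV.1 applies, since $\kappa\ge\eta$ and $\kappa(x,x)\mu_x\ge As_i$ for $x=(i,0)$.

*Step 2: rough bounds.* Suppose $Az_i\ge c$. Following forward children, a core individual of type $(i,0)$ reaches, in a bounded number of steps, a type with at least two expected children of its own type. Hence $\theta_{i,0}\ge c'$, where $c'>0$ depends only on $c$.

If $x=(i,t)$ has $m_x>1/2$, then $z_i\ge1/K$. At most $L$ forward steps lead to the core, so $\theta_{i,t'}\ge1/K$ for every $t'$. It follows that $\Lambda_x\ge m_x/K$. Lemma IV.3 with $U=S$ gives
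$$
r_x\le K\quad\text{for all }x. \tag{8}
$$

Next let $U$ be the set of core types. For small $\eta$ we have $Az_i\le m_{i,0}\le(3+2^\beta)Az_i$, and (8) gives the first hypothesis of Lemma IV.3. The second holds with a constant depending only on $\gamma$, because $\Lambda_{i,0}\ge Az_i\theta_{i,0}$. Therefore
$$
r_{i,0}\le C_0, \tag{9}
$$
where $C_0$ depends only on $\gamma$. We fix $\ell_0\ge(2C_0+\beta+1)/a$.

We also need a summed bound. Put $\nu_{i,t}=s_i^{1-\gamma}$ and $\psi=\theta+r$. By (7) and $\theta_x\le\Lambda_x$, we have $\psi_x\le2\sum_ym(x,y)\psi_y$. The definition of $\kappa$ gives $\sum_x\nu_xm(x,y)\le Kz_i\nu_y$ for $y=(i,t)$. Hence
$$
\sum_{i,t}\nu_{i,t}\psi_{i,t}\le2K\sum_{i,t}z_i\nu_{i,t}\psi_{i,t}.
$$
Both sides are finite by (8). Move the terms with $z_i\le1/(4K)$ to the left, and bound the others using (8). Since $\beta>0$, the remaining series is geometric, and with a new constant $K$,
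$$
\sum_{i,t}s_i^{1-\gamma}r_{i,t}\le Kp^{\gamma-1}. \tag{10}
$$

*Step 3: one carrier.* Fix a root of type $(i,L)$ and write $z=z_i$. Let $\mathcal T^0$ be the tree generated from it by forward births, stopped at core individuals. Call a forward child of type $(i,\ell-1)$ a *success of class $\ell$* if its branch of $\mathcal T^0$ ends in some core individual with infinitely many descendants. That individual has depth $\ell$.

The numbers $Z_\ell$ of successes are independent Poisson variables with means $\lambda_\ell=(a/\ell)\delta^{1-\ell}z\,\sigma_{\ell-1}$, where
$$
\sigma_0=\theta_{i,0},\qquad\sigma_t=1-e^{-\delta z\sigma_{t-1}}.
$$
If $z\ge1/2$, then $\sigma_0\ge1-a$. Use $u(1-u/2)\le1-e^{-u}\le u$, the bound $(1-\delta)^L\ge1-a$, and the monotonicity of the recursion in $z$ and $\sigma_0$. With $\alpha=(1-a)^2$, we get
$$
\alpha\frac a\ell\min\{z,2\}^\ell\le\lambda_\ell\le\frac a\ell z^\ell\qquad(z\ge1/2). \tag{11}
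$$
For $z\ge1/2$, the branch through a success of class $\ell$ has conditional mean resistance at most $\ell+2C_0\le(1+a)\ell$. To see this, follow the path to its first surviving core individual and apply (9).

We now bound $\mathbb E[R;\text{ there is a success}]$ by a function $f(z)$, in four ranges. Take $L$ so large that $z_*=L^{3/L}\le2$.

(i) Let $z<1/2$. The expected number of core individuals at depth $\ell$ in $\mathcal T^0$ is $(a/\ell)z^\ell$. We may take $f(z)=4az^{\ell_0}$, which is at least $\sum_\ell(a/\ell)z^\ell(\ell+C_0)$.

(ii) Let $1/2\le z\le1$. By (11) and $z^j\ge1+j\ln z$, the probability of no success in a class below $\ell$ is at most $(\ell_0/\ell)^{\alpha a}z^{-a\ell}$. Using a success of the smallest class, we may take
$$
f(z)=(1+a)\,a\sum_{\ell=\ell_0}^L(\ell_0/\ell)^{\alpha a}z^{(1-a)\ell}.
$$

(iii) Let $1<z\le z_*$. The probability of no success in a class below $\ell$ is at most $(\ell_0/\ell)^{\alpha a}$. Summing over $\ell\le L$ bounds the expected smallest class. We may take $f(z)=C'L^{1-\alpha a}$, with $C'$ independent of $L$.

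(iv) Let $z>z_*$. Then $\lambda_L\ge\alpha aL^2$. Split the flow equally among the successes of class $L$, and use any success if $Z_L=0$. The expectation is at most $2L\,\mathbb E[2/(1+Z_L)]\le4L/\lambda_L$. We may take $f(z)=4/(\alpha aL)$.

Integrate $f$ against $z^{-\beta-1}\mathrm dz$. Range (i) contributes at most $4a$. Since $\beta\le a\ell_0$, range (ii) contributes at most
$$
\frac{1+a}{1-2a}\sum_{\ell\ge\ell_0}\frac a\ell\Big(\frac{\ell_0}\ell\Big)^{\alpha a}
\le\frac{1+a}{1-2a}\Big(a+\frac1\alpha\Big).
$$
Ranges (iii) and (iv) contribute $O(L^{-\alpha a}\ln L)$ and $O(1/L)$ as $L\to\infty$. We can therefore fix $L$ so that
$$
\int_0^\infty f(z)z^{-\beta-1}\mathrm dz\le1+O(a),\qquad
\theta_{i,L}\ge1-a\ \text{ whenever }z_i\ge1. \tag{12}
$$
The second bound uses $\theta_{i,L}\ge1-(\ell_0/L)^{\alpha a}$. Here and below, the constants in $O(a)$ depend only on $\gamma$.

If the tree is infinite but there is no success, then some non-core individual of $\mathcal T^0$ has a side child with infinitely many descendants. That child has depth at most $L$. Since $\mathbb E|\mathcal T^0|\le K(1+z)^L$, the bound (8) gives
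$$
r_{i,L}\le f(z_i)+K\eta z_i(1+z_i)^L. \tag{13}
$$

*Step 4: summing over scales.* Put $\Sigma=\sum_{i:\,z_i\ge1}z_i^{-\beta}$. The numbers $\ln z_i$ form an arithmetic progression with step $(\ln2)/h$, starting at $\ln p\le0$. The function $z^{-\beta}f(z)$ is bounded and piecewise continuous, and it decays like a power at both $0$ and $\infty$.

Comparing Riemann sums with (12) and with $\int_1^\infty z^{-\beta-1}\mathrm dz=1/\beta$, we can fix $h$ so that, for all $p$, $\Sigma\ge1$ and
$$
\sum_iz_i^{-\beta}f(z_i)\le(\beta+O(a))\Sigma.
$$

Now consider $\sum_iz_i^{-\beta}r_{i,L}$. By (10), the terms with $z_i<z_-$ contribute at most $Kz_-$. By (8), the terms with $z_i>z_+$ contribute at most $Kz_+^{-\beta}$. Choose $z_-$ and $z_+$ so that both amounts are at most $a$. The number of remaining terms is bounded uniformly in $p$. By (13), we can then fix $\eta$ so that
$$
\sum_iz_i^{-\beta}r_{i,L}\le(\beta+O(a))\Sigma\quad\text{for all }p.
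$$

Finally, (10) and (12) give
$$
Y\ge(1-a)W\eta^Lp^{\gamma-1}\Sigma,
$$
$$
X\le Y+Kp^{\gamma-1}+(W+1)\eta^Lp^{\gamma-1}\sum_iz_i^{-\beta}r_{i,L}.
$$
For large $W$, we obtain $X/Y\le1+\beta+O(a)$ for every $p$. By Lemma IV.1, $H^*\le(\gamma-1)/2+O(a)$. Since $a$ is arbitrary, the theorem follows. ∎

## V. Coherence for Deterministic Networks with a Prescribed Degree Law

We now show that the conditions of Section III are sufficient, with no regularity assumption on the degree law.

**Theorem V.1.** *Let $P$ be a distribution on the positive integers with finite mean $\rho$. There is a connected resistant model with degree law $P$ if and only if both of the following hold:*

1. *$\rho>2$;*
2. *there is $b>0$ such that $\tau(k)\ge k^{-b}$ for all large $k$.*

*When they hold, the model can be taken deterministic.*

*Proof.* Necessity follows from Theorems III.2 and III.3, since a connected model has $\rho\ge2$. Assume both conditions. We arrange the vertices of large degree in levels, and join consecutive levels by bundles of parallel connectors.

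*Step 1: the levels.* Choose $k_0\ge3$ with $P(k_0)>0$. A *connector* is a complete graph on $k_0+1$ vertices in which one edge is replaced by a dangling edge at each of its ends. All its vertices have degree $k_0$.

Choose $K\ge k_0$ so large that condition 2 holds for $k\ge K$, that $\tau_0=\tau(K)$ satisfies $\tau_0^{-1/b}\ge24$, and that the numbers
$$
y_k=P(k)-\tfrac12\tau_0(k_0+1)\mathbf 1_{\{k=k_0\}},\qquad1\le k\le K,
$$
are nonnegative with $\sum_k(k-2)y_k>0$. This is possible because the last sum tends to $\rho-2$ as $K\to\infty$.

Cut the measure $kP(k)$, $k>K$, in increasing order of $k$, into consecutive slices $kP_j(k)$ of mass $\tau_02^{-j-1}$, for $j\ge0$. Each slice has finite support. If $P_j(k)>0$, then $k^{-b}\le\tau(k)\le\tau_02^{-j}$. Hence
$$
k\ge24\sigma^j,\qquad\text{where }\sigma=2^{1/b}. \tag{14}
$$

Fix $J$ and a sufficiently large $n=n_J$. For $0\le j\le J$, level $j$ consists of $\lfloor nP_j(k)\rfloor$ *hubs* of prescribed degree $k$, for each $k$. Its total degree $V_j$ lies between $0.9$ and $1$ times $n\tau_02^{-j-1}$. Add a root $o$.

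Working upward from level $0$, join each hub of level $j$ to a parent by a *bundle* of $\lceil\sigma^j\rceil$ or $\lceil\sigma^j\rceil+1$ parallel connectors. Choose the number so that the hub's unused degree is even. The parent is a hub of level $j+1$, or $o$ if $j=J$.

Parents can be assigned greedily so that no hub spends more than half of its degree on its children. Indeed, by (14) a bundle uses at most one eighth of the degree of either hub that it joins. If no parent had room, the load already placed would exceed $3V_{j+1}/8$. But the whole demand is at most $V_j/8$, which is smaller.

Each hub now has at least $3/8$ of its degree unused, and $d_o\le V_J/8$.

*Step 2: using the remaining degrees.* We complete each hub with *fillers*. A filler is a connected graph of bounded size with two dangling edges at distinct vertices, both attached to that hub. At least $\tau_0n/12$ fillers are needed. Bundles and fillers together require $(d_o+\sum_jV_j)/2\le\tau_0n/2$ pieces.

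Fix a small $\varepsilon<\tau_0/12$, independent of $J$. We make $\lfloor\varepsilon n\rfloor$ of the fillers *special*, and take all other pieces to be connectors.

Start with $\lfloor nP(k)\rfloor$ vertices of each prescribed degree $k\le K$, and remove those used in connectors. At least $ny_k-1$ vertices of degree $k$ remain, and only for $k=k_0$ can there be more than $ny_k$. After discarding at most $K$ vertices, divide the rest into $\lfloor\varepsilon n\rfloor$ groups. Do this so that the number of vertices of each degree in each group is even and within two of its average.

For small $\varepsilon$, each group has size of order $1/\varepsilon$, an even degree sum, and average degree at least two. Its degrees are at most $K$, so by the Erdős–Gallai criterion [19] it is the degree sequence of a simple graph. This graph can be made connected by repeatedly switching an edge on a cycle with an edge of another component. It then contains a cycle. Replacing an edge of that cycle by two dangling edges gives a special filler.

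We obtain a connected simple graph $F_J$. Let $G_J$ consist of $g_J$ copies of $F_J$ glued at $o$. The omitted slices and the root account for a fraction $O(2^{-J})$ of the total degree. Thus, for $n_J$ growing fast enough, $(G_J)$ has degree law $P$.

*Step 3: resistance to the root.* Summing over the vertices $u\ne o$ of $F_J$, put
$$
Y=\sum_u\mathbb P(u\leftrightarrow o),\qquad X=\sum_u\mathbb E[\Omega_{uo};u\leftrightarrow o].
$$
Let $\phi\le p$ be the probability that a connector is crossed by an open path. Let $j_*$ be the least $j\ge0$ with $\phi\sigma^j\ge1$. Given $p_0>0$, we have $j_*\le J$ for all $p\ge p_0$ once $J$ is large. In the rest of the proof, $c$ and $C$ do not depend on $p$ or $J$.

A bundle from level $j_*+i$, $i\ge0$, has a binomial number of crossed connectors with mean at least $\sigma^i$. It fails with probability at most $e^{-\sigma^i}$. Given that it is crossed, its mean resistance is at most $C\sigma^{-i}$.

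A bundle from level $j_*-i$, $i\ge1$, is crossed with probability at most $3\sigma^{1-i}$. When crossed, its resistance is at most $C$.

The bundles between a hub $v$ and $o$ are independent and in series. Put $\xi_v=\mathbb E[1+\Omega_{vo};v\leftrightarrow o]$. It follows that
$$
\mathbb P(v\leftrightarrow o)\ge c,\quad\xi_v\le C\qquad\text{at levels }j\ge j_*,
$$
$$
\xi_v\le C(1+i)3^i\sigma^{-i(i-1)/2}\qquad\text{at level }j_*-i.
$$
Counting the filler vertices adjacent to hubs of level $j_*$ gives $Y\ge cpV_{j_*}$.

Charge each filler to its hub, and each connector in a bundle to the parent. Suppose a vertex of a piece charged to $v$ is connected to $o$. Then $v\leftrightarrow o$, one of the piece's two dangling edges is open, and the vertex is within open distance $C$ of $v$. The dangling edges are independent of the bundles above $v$. Hence
$$
X\le C\sum_{\text{hubs }v}(1+pd_v)\xi_v+Cp\,d_o.
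$$

Since $\sigma^{-j_*}\le\phi\le p$, level $j$ has at most $V_j\sigma^{-j}\le pV_j\sigma^{j_*-j}$ hubs. Also $V_j\le2\cdot2^{j_*-j}V_{j_*}$. Therefore
$$
X\le CpV_{j_*}\Big(\sum_{i\ge0}2^{-i}+\sum_{i\ge1}(1+i)(6\sigma)^i\sigma^{-i(i-1)/2}\Big)\le CY.
$$

*Step 4: gluing.* In $G_J$, pairs in different copies give $\chi\ge g_J(g_J-1)Y^2$. The numerator of (2) is at most $2g_J(g_J-1)XY+O(g_J)$, where the last constant depends only on $F_J$.

Since $Y\ge p$, we can choose $g_J$ so large that $H_p(G_J)\le X/(2Y)+1$ for all $p\ge1/J$. By Step 3, $H^*<\infty$. ∎

## VI. Result Analysis

The preceding results give separate roles to the two properties singled out in [1]. Loops are needed already in the intact network. Heavy tails are needed because of failures: bounded coherence allows the number of connected pairs to fall only polynomially in $p$, and for small $p$ only vertices of degree at least of order $1/p$ can maintain those connections. By (5), tori and regular expanders of fixed degree, which perform well when intact, have unbounded coherence at some survival probability that stays bounded away from zero.

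The necessity of a power-law tail does not depend on our weighting of components. Let $G$ be connected, and let $C_1$ be a largest open component, of size $Z$. Removing a bridge of $C_1$ whose smaller side has $s$ vertices lowers $\ln Z$ by at most
$$
-\ln(1-s/Z)\le4s(Z-s)/Z^2.
$$
The sum of $s(Z-s)$ over the bridges is at most $2Z^2H(C_1)$. Russo's formula for increasing functions then gives
$$
p\frac{\mathrm d}{\mathrm dp}\mathbb E\ln Z\le8\,\mathbb EH(C_1).
$$
If $\mathbb EH(C_1)\le h$ for all survival probabilities in $[p,1]$, Jensen's inequality yields $\chi(p)\ge N^2p^{16h}$. Together with (4), this again forces a power-law lower bound on the tail, now from the coherence of the largest component alone.

The scope of the results should be kept in mind. Theorem V.1 describes what a degree law permits, and Theorem IV.2 shows that other networks with a power-law tail can fail to be resistant. Condition 2 is one-sided, so it also admits irregular heavy tails. The networks of Section V contain one root whose degree is only guaranteed to be $o(N)$. The nearly optimal networks of Section IV are random, and they have a giant but are not connected. We do not determine whether the infimum in Theorem IV.4 is attained.

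## VII. Conclusion

We have studied noisy consensus on sparse networks whose links fail at random. A limiting degree distribution of finite mean supports connected networks with bounded coherence at all failure rates exactly when it provides linearly many loops and has a tail bounded below by a power law. Among models with a giant and exponent $\gamma>2$, the infimum of the worst-case coherence is $(\gamma-1)/2$. In this setting, the structure that Yi, Zhang and Patterson identified in real networks is forced by noise resistance itself.
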